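\documentclass[aps,prl,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Largest Index in a Space of Gaussian Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many positive eigenvalues (the index) can be obtained by tuning a real linear combination of $m$ independent $N\times N$ Gaussian random matrices with Dyson index $\beta=1,2$ or $4$. For $(\ln N)^8\le m\le N^2/40$, with probability tending to one, the largest index is
$N/2+\pi^{-1}\sqrt{m/\beta}\,\ln(N/\sqrt m)+O(\sqrt m)$.
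A polynomial number of linear algebra operations suffices to reach it, up to the error term. Inside a single such space, the tail distribution of the index follows a logarithmically singular law, up to a factor $e^{O(m)}$, until it is cut off near this maximum. We also treat the Hessian of an isotropic Gaussian homogeneous potential of fixed degree $d\ge3$ in $N$ variables. Its largest index over the whole landscape is $N/2+\sqrt N\ln N/(2\pi)+O(\sqrt{N\ln N})$.
\end{abstract}

\maketitle

Large random matrices are the standard local model of a complex energy landscape. In the study of liquids, glasses and string vacua, the Hessian of the potential is often replaced by an $N\times N$ Gaussian matrix~\cite{Wales,CGG,AE}. The number $N_+$ of its positive eigenvalues, called the index, then counts the stable directions.

Much is known about the index of one matrix. Cavagna, Garrahan and Giardina found that it fluctuates around $N/2$ on the scale $\sqrt{\ln N}$~\cite{CGG}. Dean and Majumdar computed the exponential rate of the event $N_+=N$~\cite{DM}. Majumdar, Nadal, Scardicchio and Vivo connected these two regimes by a Coulomb gas calculation~\cite{MNSV}, which gave
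\begin{equation}\label{mnsv}
\PP(N_+=cN)\approx e^{-\beta N^2\Phi(c)},\qquad
\Phi(\tfrac12+\delta)\simeq\frac{\pi^2\delta^2}{2\ln(1/\delta)}\quad(\delta\downarrow0).
\end{equation}

Such small probabilities matter because a landscape offers a great many Hessians, and some of them will be atypical. These Hessians form a continuous and strongly correlated family, however, so \eqref{mnsv} does not say which indices actually occur. The simplest family is
\[
H(x)=x_1G_1+\dots+x_mG_m,\qquad x\in\R^m,
\]
where the $G_a$ are independent matrices from the Gaussian orthogonal, unitary or symplectic ensemble ($\beta=1,2,4$). How many stable directions can be gained by tuning $m$ parameters?

The largest index in a linear space also enters the topology of intersections of quadrics~\cite{AL}. In that context Lerario and Lundberg showed that it is $N/2+o(N)$ for fixed $m$~\cite{LL}. Sharp asymptotics are known for related maxima over one or two parameters, namely energy and time~\cite{BLZ,BF}. At the other end, convex geometry shows that a positive definite matrix appears when $m$ reaches about half the dimension of the space of all self-adjoint matrices~\cite{ALMT}. Between these ends the problem is not convex. Gordon's escape theorem~\cite{Gordon} bounds the excess over $N/2$ by a multiple of $(Nm)^{1/3}$, and we know of no earlier result that gives its true order.

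In this Letter we find the excess with its exact constant, together with the distribution of the index inside a single space. Let $\mathcal V(k)$ be the fraction of the unit sphere of $\R^m$ on which $N_+(H(x))\ge N/2+k$, and put
\[
L=\ln\frac{N}{\sqrt m},\qquad k_*=\frac1\pi\sqrt{\frac m\beta}\;L .
\]

\begin{theorem}\label{T1}
There is an absolute constant $C$ with the following property. Let $\beta\in\{1,2,4\}$, $N\ge C$ and $(\ln N)^8\le m\le N^2/40$. Then, with probability at least $1-C/m$:

(a) $\bigl|\max_x N_+(H(x))-N/2-k_*\bigr|\le C\sqrt m$.

(b) For all $0\le k\le k_*-C\sqrt m$,
\[
\Bigl|\ln\mathcal V(k)+\frac{\beta\pi^2k^2}{2L}\Bigr|\le Cm .
\]

(c) A deterministic algorithm, using $N^{O(1)}$ exact arithmetic operations and diagonalizations, finds an $x$ with $N_+(H(x))\ge N/2+k_*-C\sqrt m$.
\end{theorem}

In this range the excess is therefore $(1+o(1))k_*$ whenever $m=o(N^2)$. For small fixed $\delta$, part (a) also locates the number of parameters needed to reach the index $(\frac12+\delta)N$. It is asymptotic to $\beta\pi^2\delta^2N^2/\ln^2(1/\delta)$ when first $N\to\infty$ and then $\delta\to0$. Part (b) says that one sample displays the singular law \eqref{mnsv} at deviations of order $k_*$, down to volumes $e^{-mL/2+O(m)}$, and that the law then ends abruptly.

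The same maximum, with $m=N$, occurs for true Hessians. Their derivatives form symmetric tensors, so this is not a special case of Theorem~\ref{T1}.

\begin{theorem}\label{T2}
Fix $d\ge3$, and let $f$ be the centered Gaussian form on $\R^N$ with $\E f(x)f(y)=(x\cdot y)^d$, that is, the pure $d$-spin potential. There is $C=C(d)$ such that, with probability tending to one, its Euclidean Hessian satisfies
\[
-C\sqrt N\le \max_{x}N_+(\nabla^2f(x))-\frac N2-\frac{\sqrt N\ln N}{2\pi}\le C\sqrt{N\ln N}.
\]
\end{theorem}

The value of $k_*$ has a simple interpretation. The spectrum at scale $\eta$ decorrelates when $x$ moves by $\sqrt\eta$. Each unit of $\ln(1/\eta)$ therefore supplies an entropy $m/2$ and an index variance $1/(\beta\pi^2)$, which allows a gain $\pi^{-1}\sqrt{m/\beta}$. This continues until the window holds only about $\sqrt m$ eigenvalues. The cutoff in (b) is the freezing familiar from logarithmically correlated potentials~\cite{freeze}.

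Our upper bound combines loop equations with Gordon's inequality, used inside an exponential moment as proposed by Stojnic~\cite{Stojnic}. The lower bound follows Subag's idea of moving along top eigenvectors of a Hessian~\cite{Subag}. Here the function to be increased is a smoothed index that becomes singular along the path. We control it by steering the resolvent at the same time, with a spectral parameter that moves as in the barrier method~\cite{BSS} and the method of characteristics~\cite{SW}. We use without further comment the Gaussian isoperimetric inequality, the Hanson--Wright inequality and net bounds for operator norms~\cite{Ver}. Throughout, $N$ is large and $c,C$ denote positive constants that may change from line to line.

\medskip

We begin with one matrix. Give the real vector space $\mathcal H$ of self-adjoint matrices the inner product $\langle A,B\rangle=\frac{\beta N}2\re\tr AB$ and the norm $|\cdot|$. A matrix from the ensemble is a standard Gaussian vector in $\mathcal H$. Its $N$ eigenvalues have density proportional to~\cite{Mehta}
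\[
\prod_{i<j}|\lambda_i-\lambda_j|^\beta\, e^{-\beta N\sum_i\lambda_i^2/4}.
\]
For any matrix in $\mathcal H$, define the Stieltjes transform and the smoothed index by
\[
s(z)=\frac1N\sum_i\frac1{\lambda_i-z},\qquad
U_\eta=\sum_i u(\lambda_i),\quad u(\lambda)=\frac1\pi\arctan\frac\lambda\eta .
\]
Since $\mathbf 1_{\lambda>0}-\frac12-u(\lambda)=\frac{\eta\lambda}{\pi(\lambda^2+\eta^2)}+O\bigl(\frac{\eta^2}{\lambda^2+\eta^2}\bigr)$, we have
\begin{equation}\label{unsmooth}
|N_+-N/2-U_\eta|\le CN\eta\,|s(\ii\eta)|,\qquad
\#\{i:|\lambda_i|\le\eta\}\le2N\eta\,|s(\ii\eta)|.
\end{equation}
For ordered eigenvalues, the Hoffman--Wielandt inequality gives
\begin{equation}\label{HW}
\#\{i:|\lambda_i(A)-\lambda_i(B)|\ge y\}\le \frac{2|A-B|^2}{Ny^2}.
\end{equation}
Let $g(z)$ be the root of $g^2+zg+1=0$ in the upper half-plane. The first lemma adapts the moment recursion of Bourgade, Mody and Pain~\cite{BMP} to a tilted ensemble.

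\begin{lemma}\label{L1}
Let $1/N\le\eta\le1$ and $0\le\theta\le N\eta$. Let $\E_\theta$ and $\|\cdot\|_q$ refer to the ensemble reweighted by $e^{\theta U_\eta}$ and normalized. For $|\re z|\le1$, $y=\im z\ge\eta/2$, integers $q\ge1$ and $t\ge0$,
\[
\|s(z)-g(z)\|_{2q}\le C(a+a^2),\quad a=\frac{\theta+\sqrt q}{Ny},
\qquad
\E_\theta e^{t|s(z)|}\le2e^{Ct+Ct^2/(Ny)^2}.
\]
\end{lemma}

\begin{proof}
Put $Y=s^2+zs+1=(s-g)(s+z+g)$. The second factor has imaginary part at least $c$, so $|s-g|\le C|Y|$. Also $|s|\le C(1+|Y|^{1/2})$ and $|2s+z|\im s\le C(1+|Y|)$; for $y\ge1$ these follow from $|s|\le1/y$.

Integration by parts along the vector field $\sum_i(\lambda_i-z)^{-1}\partial_i$ gives, for an observable $F$,
\begin{equation}\label{loop}
\frac{\beta N^2}2\E_\theta[YF]
=\E_\theta\Bigl[F\Bigl(\bigl(\tfrac\beta2-1\bigr)Ns'+\theta\sum_i\frac{u'(\lambda_i)}{\lambda_i-z}\Bigr)\Bigr]
+\E_\theta\sum_i\frac{\partial_iF}{\lambda_i-z}.
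\end{equation}
Take $F=Y^{q-1}\bar Y^q$, and use
\[
|s'|\le\frac{\im s}y,\qquad \sum_iu'(\lambda_i)=\frac N\pi\im s(\ii\eta),\qquad
\sum_i|\lambda_i-z|^{-3}\le\frac{N\im s}{y^2}.
\]
With $X=\|Y(z)\|_{2q}$ and $X_0=\|Y(\ii\eta)\|_{2q}$, H\"older's inequality yields
\[
X^2\le\frac{CX}{Ny}\bigl(1+X^{1/2}+\theta+\theta X_0^{1/2}\bigr)+\frac{Cq}{(Ny)^2}(1+X).
\]
At $z=\ii\eta$ this gives $X_0\le C(1+q/(N\eta)^2)$, and hence $\theta X_0^{1/2}\le C(\theta+\sqrt q)$. For general $z$ we obtain $X^2\le Ca(X+X^{3/2})+Ca^2(1+X)$, so $X\le C(a+a^2)$. This proves the first claim. It also gives $\|s\|_{4q}\le C(1+\sqrt q/(Ny))$ for every $q$, which implies the second.
\end{proof}

\begin{lemma}\label{L2}
Let $1\le\theta\le N$, $j\ge1$ and $k\in\R$. For one matrix from the ensemble,
\[
\PP\Bigl(\#\{i:\lambda_i\ge-j\theta/N\}\ge\frac N2+k\Bigr)
\le\exp\Bigl(-\theta k+\frac{\theta^2}{2\beta\pi^2}\ln\frac N\theta+Cj\theta^2\Bigr).
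\]
\end{lemma}

\begin{proof}
For $\theta/N\le\eta\le1$ let $Z(\eta)=\E e^{\theta U_\eta}$. Then
\[
-\partial_\eta\ln Z=\frac{\theta N}\pi\,\E_\theta\re s(\ii\eta).
\]
At $z=\ii\eta$, Lemma~\ref{L1} and Cauchy's formula give $\|s-g\|_2\le C\theta/(N\eta)$ and $\E_\theta|s'|\le C+C\theta/(N\eta^2)$. Moreover,
\[
\sum_i\frac{u'(\lambda_i)}{\lambda_i-z}=\frac{\ii N}{2\pi}\Bigl(\frac{\im s}\eta-s'\Bigr),\qquad
Y=\ii\sqrt{4+\eta^2}\,(s-g)+(s-g)^2,
\]
and $g=\ii+O(\eta)$ is purely imaginary. Thus \eqref{loop} with $F=1$ gives
\[
\E_\theta\re s(\ii\eta)=\frac{\theta}{2\beta\pi N\eta}+O\Bigl(\frac\theta N+\frac{\theta^2}{N^2\eta^2}\Bigr).
\]
The function $U_1$ is odd and $C$-Lipschitz on $\mathcal H$, so $\ln Z(1)\le C\theta^2$. Integrating in $\eta$, we find
\[
\ln Z(\theta/N)\le\frac{\theta^2}{2\beta\pi^2}\ln\frac N\theta+C\theta^2.
\]
Now set $\eta=\theta/N$. By \eqref{unsmooth}, the count in the lemma is at most $N/2+U_\eta+C\theta|s(\ii\eta)|+2j\theta|s(\ii j\eta)|$. The probability is therefore at most
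\[
e^{-\theta k}Z(\eta)\,\E_\theta\exp\bigl(C\theta^2|s(\ii\eta)|+2j\theta^2|s(\ii j\eta)|\bigr).
\]
The last expectation is at most $e^{Cj\theta^2}$, by the Cauchy--Schwarz inequality and Lemma~\ref{L1}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{T1}]
Let $K\subset\mathcal H$ be the closed set of matrices with at least $N/2+k$ nonnegative eigenvalues; we may assume it is nonempty. Take independent standard Gaussians $G\in\mathcal H$, $\xi\in\R^m$ and $\xi_0\in\R$, independent of the $G_a$. For $A\in K$ and unit vectors $x\in\R^m$, $E\in\mathcal H$, set
\[
X_{(x,A),E}=\langle H(x)-A,E\rangle+\xi_0,\qquad
X'_{(x,A),E}=\langle G-A,E\rangle+\xi\cdot x .
\]
These processes have the same means and variances. The covariance of $X$ exceeds that of $X'$ by $(1-x\cdot x')(1-\langle E,E'\rangle)$, which is nonnegative and vanishes when the first indices agree. Under these conditions, Gordon's inequality~\cite{Gordon} says that $\min_{(x,A)}\max_EX$ stochastically dominates $\min_{(x,A)}\max_EX'$. The two variables are $\min_x\dist(H(x),K)+\xi_0$ and $D-|\xi|$, where $D=\dist(G,K)$. Comparing their Laplace transforms at $t>0$ gives
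\begin{equation}\label{gordon}
\PP\bigl(\max_xN_+(H(x))\ge N/2+k\bigr)\le e^{-t^2/2}\,\E e^{t|\xi|}\,\E e^{-tD}.
\end{equation}
Use $t|\xi|\le\frac{t^2}{2b}+\frac b2|\xi|^2$ with $b=t^2/(t^2+m)$. This gives
\[
e^{-t^2/2}\,\E e^{t|\xi|}\le\bigl(e(1+t^2/m)\bigr)^{m/2}.
\]

Choose $\theta=\pi\sqrt{\beta m}\le N$ and $D_0=(\theta^3/N)^{1/2}$. If $D\le jD_0$, then by \eqref{HW} the matrix $G$ has at least $N/2+k-2\theta$ eigenvalues in $[-j\theta/N,\infty)$. Take $t=C_1\theta^2/D_0=C_1\sqrt{\theta N}$, with $C_1$ a large constant. Lemma~\ref{L2} gives
\[
\E e^{-tD}\le\sum_{j\ge1}e^{-C_1(j-1)\theta^2}\PP(D\le jD_0)\le e^{-\theta k+mL/2+Cm}.
\]
Since $1+t^2/m\le Ce^L$ and $mL=\theta k_*$, the right side of \eqref{gordon} is at most $e^{-\theta(k-k_*)+Cm}$. This proves the upper bound in (a), with no lower restriction on $m$.

For (b), note that $\E\mathcal V(k)=\PP(N_+(G)\ge N/2+k)$. For $0\le k\le k_*$, apply Lemma~\ref{L2} with $j=1$ and $\theta=\beta\pi^2k/L\le\pi\sqrt{\beta m}$. Since $\theta^2\ln(\sqrt m/\theta)\le m$, we get
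\[
\E\mathcal V(k)\le e^{-\beta\pi^2k^2/(2L)+Cm}.
\]
If $\theta<1$ this is trivial, because then $k^2/L\le L\le m$. Markov's inequality and a union bound over the possible indices finish the proof.
\end{proof}

We turn to the construction of matrices with large index. The same $G_a$ will be used at every step, so a good direction must exist at all points of a fine lattice simultaneously. The next lemma provides one with a sufficiently small failure probability.

\begin{lemma}\label{L3}
Let $\Gamma$ be a linear map from $\R^p$ to a Euclidean space, with independent standard Gaussian entries. Let $B_0\ne0,B_1,\dots,B_4$ be symmetric operators on that space, with Hilbert--Schmidt norms $\sigma_j$ and operator norms $b_j$. Put $A_j=\Gamma^TB_j\Gamma-(\tr B_j)I$. Suppose that
\[
C_0\max\bigl\{(\sqrt p\,b_0/\sigma_0)^{1/5},\,p^{-1/6}\bigr\}\le\kappa\le1,
\]
where $C_0$ is a large absolute constant. Then, with probability at least $1-\exp(-c\kappa^{7/2}p^2)$, the five spectral subspaces
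\[
\{A_0\ge2(1-C\kappa)\sqrt p\,\sigma_0\},\qquad
\{|A_j|\le C(\sqrt p\,\sigma_j+pb_j)\}\quad(1\le j\le4)
\]
have an intersection of dimension at least $c\kappa^{3/2}p$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil c\kappa^{3/2}p\rceil$, with $c$ small. We first show that, with probability at least $3/4$:

(i) $\|A_j\|\le C(\sqrt p\,\sigma_j+pb_j)$ and $\|B_j\Gamma\|\le C(\sigma_j+\sqrt p\,b_j)$ for all $j$;

(ii) $A_0$ has at least $10\ell$ eigenvalues above $2(1-C\kappa)\sqrt p\,\sigma_0$.

Property (i) follows from the Hanson--Wright inequality and a net. For (ii), diagonalize $B_0$, with eigenvalues $\mu_\alpha$. Then
\[
A:=\frac{A_0}{\sqrt p\,\sigma_0}=\sum_\alpha\frac{\mu_\alpha}{\sqrt p\,\sigma_0}\,(\gamma_\alpha\gamma_\alpha^T-I),
\]
where the $\gamma_\alpha$ are independent standard Gaussian vectors. Let $0\le\varphi\le1$ be a fixed smooth bump, rescaled so that it is supported in $[2-\kappa,2]$ and equals one on the middle third. By Fourier inversion and Duhamel's formula, the third derivative of $\tr\varphi(\cdot)$ in a direction $X$ is at most $C\kappa^{-3}\tr|X|^3$ in modulus.

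Following Lindeberg's method~\cite{Chat}, replace the matrices $\gamma_\alpha\gamma_\alpha^T-I$ one at a time by Gaussian matrices with the same mean and covariance. For both kinds of matrix, $\E\tr|X|^3\le Cp^3$. Thus $\E\tr\varphi(A)$ changes by at most
\[
C\kappa^{-3}p^{3/2}b_0/\sigma_0\le CC_0^{-5}\kappa^2p .
\]
After the replacement, $A$ is a GOE matrix. Its mean spectral distribution function is uniformly within $Cp^{-1/4}$ of that of the semicircle law on $[-2,2]$~\cite{Bai}. For large $C_0$, the original $A$ therefore satisfies $\E\tr\varphi(A)\ge c\kappa^{3/2}p$. Changing one column of $\Gamma$ changes $A$ by a matrix of rank at most two, and so changes $\tr\varphi(A)$ by $O(1)$. Hence the variance of $\tr\varphi(A)$ is $O(p)$, and Chebyshev's inequality gives (ii).

By Gaussian isoperimetry, except with probability $\exp(-\kappa^2p\ell/2)$, we can write $\Gamma=\Gamma_0+Z$, where $\Gamma_0$ satisfies (i) and (ii) and $\|Z\|_{\rm HS}\le\kappa\sqrt{p\ell}$. On a subspace of codimension $\ell$ we have $|Zv|\le\kappa\sqrt p\,|v|$. On that subspace the quadratic forms $A_j(\Gamma)$ and $A_j(\Gamma_0)$ differ in norm by at most
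\[
2\kappa\sqrt p\,\|B_j\Gamma_0\|+\kappa^2pb_j\le C\kappa(\sqrt p\,\sigma_j+pb_j).
\]
Also $pb_0\le\sqrt p\,\sigma_0$. By the min-max principle, the first spectral subspace has dimension at least $9\ell$, and each of the other four has codimension at most $2\ell$.
\end{proof}

We apply this lemma to the five real observables
\begin{equation}\label{obs}
U=U_\eta,\qquad \re s(\ii\eta),\quad\im s(\ii\eta),\qquad\re s'(\ii\eta),\quad\im s'(\ii\eta),
\end{equation}
taking $B_0,\dots,B_4$ to be their Hessians on $\mathcal H$. From now on $s$ and $s'$ are evaluated at $\ii\eta$ unless another argument is shown.

By second order perturbation theory, the Hessian of $\sum_i\psi(\lambda_i)$ has the eigenvalues
\[
\frac2{\beta N}\,\frac{\psi'(\lambda_i)-\psi'(\lambda_j)}{\lambda_i-\lambda_j}\quad(i<j,\text{ multiplicity }\beta),\qquad
\frac{2}{\beta N}\,\psi''(\lambda_i).
\]
For $\psi=u$ the divided difference is $-\pi^{-1}\im(r_ir_j)$, where $r_i=(\lambda_i-\ii\eta)^{-1}$. Let $\Delta$ be the Laplacian on $\mathcal H$, and put $\mathcal L=\frac12\Delta-\partial_\eta$ and $\nu=\frac1\beta-\frac12$. Summing the eigenvalues gives
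\begin{equation}\label{gen}
\begin{gathered}
\mathcal LU=-\frac N{2\pi}\im\bigl[(s-\ii)^2\bigr]-\frac\nu\pi\im s',\qquad
\mathcal Ls=(s-\ii)s'+\frac\nu Ns'',\\
\mathcal Ls'=(s-\ii)s''+(s')^2+\frac\nu Ns'''.
\end{gathered}
\end{equation}
Suppose that $|s|\le3$. Then $\sum_i|r_i|^2\le3N/\eta$ and $|s^{(j)}|\le C\eta^{-j}$ for $j\le3$. Summing the squares of the eigenvalues gives
\begin{equation}\label{sigma}
\sigma_0^2=\frac1{\beta\pi^2}\Bigl(\frac{(\im s)^2}{\eta^2}-\re\bigl[(s')^2\bigr]\Bigr)+O\Bigl(\frac1{N\eta^3}\Bigr).
\end{equation}
For each observable $F$ in \eqref{obs}, we also have
\begin{equation}\label{norms}
|\nabla F|\le\frac{Cw}{\sqrt\eta},\qquad \sigma_j\le\frac{Cw}\eta,\qquad b_j\le\frac{Cw}{N\eta^2},
\end{equation}
where $w=1$ for $U$, $w=1/(N\eta)$ for $s$, and $w=1/(N\eta^2)$ for $s'$.

We can now describe the algorithm. Put
\[
\eps=\eps(\eta)=\frac{\sqrt m}{N\eta},\qquad h=N^{-10},\qquad \eta_0=\frac1{10}.
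\]
The scale $\eta$ decreases from $\eta_0$ in steps of $h^2$. It stops at the last value $\eta_*$ for which $\eps\le\eps_*$, where $\eps_*$ is a small constant chosen below. We may assume $\eps(\eta_0)\le\eps_*$. Otherwise $L$ is bounded, (b) is vacuous, and one of $\pm G_1$ gives (c) and the lower bound in (a). Thus $\sqrt m\le N\eta_*\le C\sqrt m$.

Fix an integer $p$ with $m/\ln N\le p\le m-2$. Only the first $p+1$ coordinates of $x$ will move. Let $\Lambda$ be the part of the lattice $N^{-40}\mathbb Z^m$ in the ball of radius $2$. For each $x\in\Lambda$, choose by a fixed linear algebra rule a $p$-dimensional subspace $V_x\subset\R^{p+1}\cap x^\perp$.

Let $\Sigma_p$ be the sphere $|x|^2=1-\eta_0$ in the last $m-p-1$ coordinates. Call $x\in\Sigma_p$ \emph{good} if, at $\eta=\eta_0$, the matrix $H(x)$ satisfies
\[
|s-\ii|\le\sqrt m/N,\qquad |s'|\le3/4,\qquad U\ge-\sqrt m .
\]
For the semicircle law of variance $1-\eta_0$, one has $s(\ii\eta_0)=\ii$ and $s'(\ii\eta_0)=-1/(2-\eta_0)$. By Lemma~\ref{L1} with $\theta=0$ and $q=2$, and by Gaussian concentration for $U$, a given point fails to be good with probability at most $C/m^2$. Hence, with probability at least $1-C/m$, at least half of $\Sigma_p$ is good for every $p$.

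Start from a good point, rounded to $\Lambda$. At $(x,\eta)$, let $\Gamma$ be the map $v\mapsto H(v)$ on $V_x$, and take the $B_j$ at the matrix $H(x)$. Set $\kappa=C\eps^{1/5}+1/\ln N$. Choose a unit vector $v$ that lies in the five spectral subspaces of Lemma~\ref{L3} and along which all five observables have zero first derivative. Replace $(x,\eta)$ by $(x+hv,\eta-h^2)$, and round to the lattice.

\begin{lemma}\label{L4}
With probability at least $1-e^{-m}$, for every $p$ and every good starting point, this procedure reaches $\eta_*$. Its final point $x\in\Lambda$ satisfies
\[
|s(\ii\eta_*)|\le2,\qquad U_{\eta_*}\ge\frac1\pi\sqrt{\frac p\beta}\,L-C\sqrt m .
\]
\end{lemma}

\begin{proof}
Call $(x,\eta)$ admissible if $|s-\ii|\le\frac14$ and $\eta|s'|\le\frac14$. For small $\eps_*$, \eqref{sigma} and \eqref{norms} then give $\sigma_0\ge c/\eta$ and $\sqrt p\,b_0/\sigma_0\le C\eps$. Since $p\ge(\ln N)^7$, our $\kappa$ meets the assumptions of Lemma~\ref{L3}.

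For fixed $x$, the map $\Gamma$ is independent of $H(x)$, because $V_x\perp x$. We may therefore apply Lemma~\ref{L3} conditionally on $H(x)$. Its failure probability is at most
\[
\exp\bigl(-cm^2/(\ln N)^{11/2}\bigr)\le\exp\bigl(-cm(\ln N)^{5/2}\bigr).
\]
There are at most $e^{45m\ln N}$ triples $(x,\eta,p)$. So we may assume that the required $v$ exists at every admissible pair.

Except with probability $e^{-N^2}$, we also have $|H(v)|\le CN$, and hence $\|H(v)\|\le C\sqrt N$, for all unit $v$. As $\eta\ge1/N$, all derivatives in $(x,\eta)$ of order at most three of the observables are then $O(N^7)$. One step, including the rounding, changes the $j$th observable $F$ by
\[
\delta F=h^2\bigl(\mathcal LF+\tfrac12\langle v,A_jv\rangle+O(N^{-3})\bigr).
\]
It increases $|x|^2$ by $h^2+O(N^{-39})$, so $x$ stays in $\Lambda$. By \eqref{gen} and \eqref{norms}, at an admissible pair,
\begin{align}
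|\delta s|&\le h^2\bigl(|s-\ii|\,|s'|+C\eps/\eta\bigr),\label{d1}\\
|\delta s'|&\le h^2\bigl(C|s-\ii|/\eta^2+|s'|^2+C\eps/\eta^2\bigr),\label{d2}\\
\delta U&\ge h^2\bigl((1-C\kappa)\sqrt p\,\sigma_0-N|s-\ii|^2-|s'|-1\bigr).\label{d3}
\end{align}

We claim that, for suitable constants $K_1$ and $K_2$, the bounds
\begin{equation}\label{boot}
|s-\ii|\le K_1\eps,\qquad |s'|\le2+K_2\eps/\eta
\end{equation}
hold along the whole path. Initially $|s-\ii|\le\eps$ and $|s'|\le1$. Assume \eqref{boot} at all earlier steps, and bound the sums of \eqref{d1} and \eqref{d2} by integrals. Since $\int_\eta^{\eta_0}\eps(y)\,dy/y\le\eps(\eta)$, the result is
\begin{align*}
|s-\ii|&\le\eps\,(1+2\eta_0K_1+K_1K_2\eps+C),\\
|s'|&\le1+8\eta_0+\frac\eps\eta\,(CK_1+2K_2^2\eps+C).
\end{align*}
Choose $K_1$ large, then $K_2$ large, and then $\eps_*$ small. These estimates then imply \eqref{boot}, and \eqref{boot} implies admissibility. This closes the induction.

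By \eqref{sigma} and \eqref{boot}, $\sigma_0=(1+O(\eps+\eta))/(\pi\sqrt\beta\,\eta)$. Also $N\eps^2=\eps\sqrt m/\eta$. So \eqref{d3} becomes
\[
\delta U\ge\frac{h^2}\eta\Bigl[\frac1\pi\sqrt{\frac p\beta}-C\sqrt m\Bigl(\eps^{1/5}+\eta+\frac1{\ln N}\Bigr)\Bigr].
\]
The sum of $h^2/\eta$ over the steps is $L+O(1)$. Each of $\eps^{1/5}$, $\eta$ and $1/\ln N$ has a bounded integral against $d\eta/\eta$ on $[\eta_*,\eta_0]$. The lemma follows.
\end{proof}

Take $p=m-2$. Then $\Sigma_p$ consists of two points, at least one of which is good, and the algorithm can test both. Lemma~\ref{L4} and \eqref{unsmooth} prove (c) and complete the proof of (a).

For (b) we must show that the large index survives in a sizable neighborhood of the final point.

\begin{lemma}\label{L5}
Let $\eta=\eta_*$, and let $c_1$ be a small constant. With probability at least $1-e^{-m}$, the following holds for every $p$ and every $x\in\Lambda$ at which $|s|\le2$. For at least half of the vectors $v$ in the ball of radius $\sqrt{c_1\eta}$ in $V_x$, the matrix $H(x+v)$ has at least $N/2+U_\eta(H(x))-C\sqrt m$ eigenvalues above $\eta/2$.
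\end{lemma}

\begin{proof}
Fix $p$ and $x$, and condition on $H(x)$. For fixed $v\in V_x$, the matrix $H(x+v)$ has the law of a Brownian motion in $\mathcal H$, started at $H(x)$ and observed at time $|v|^2\le c_1\eta$. Stop this motion when $|s|=3$. Until then, \eqref{gen} and \eqref{norms} give
\[
|\Delta s|\le C/\eta,\qquad |\Delta U|\le CN,\qquad |\nabla s|^2+|\nabla U|^2\le C/\eta .
\]
Apply It\^o's formula and Doob's inequality. For small $c_1$, with probability at least $0.99$, the motion is not stopped and $U$ decreases by at most $N\eta$. By \eqref{unsmooth}, at least $N/2+U_\eta(H(x))-C\sqrt m$ eigenvalues then exceed $\eta$. By Markov's inequality, with probability at least $0.9$ over $\Gamma$, this conclusion holds for $90\%$ of the ball.

Except with probability $e^{-50m\ln N}$, isoperimetry gives $\Gamma=\Gamma_0+Z$, where $\Gamma_0$ has the last property and $\|Z\|_{\rm HS}^2\le100\,m\ln N$. The mean of $|Zv|^2$ over the ball is at most $\eta\|Z\|_{\rm HS}^2/p\le C\eta\ln^2N$. By \eqref{HW}, for $90\%$ of the ball, adding $Zv$ moves at most $C\ln^2N/(N\eta)\le C$ eigenvalues by $\eta/2$ or more. A union bound over $p$ and $x$ completes the proof.
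\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{T1}(b)]
Let $\omega_j$ be the volume of the unit ball of $\R^j$. Put $k_p=\pi^{-1}\sqrt{p/\beta}\,L-C\sqrt m$, and let $\mathcal C\subset\R^m$ be the open cone on which $N_+(H(\cdot))\ge N/2+k_p$.

Take a good $x_0\in\Sigma_p$, the final point $x$ given by Lemma~\ref{L4}, and a vector $v$ given by Lemma~\ref{L5}. A displacement of length $2N^{-3}$ moves each eigenvalue by less than $\eta_*/2$. So every point within this distance of $x+v$ lies in $\mathcal C$. This absorbs the rounding of $x_0$, and it gives a thickness $N^{-3}$ in the direction of $\R^{p+1}$ normal to $V_x$. Since $\eta_*\ge e^{-L}$, the slice of $\mathcal C$ over $x_0$, inside the ball of radius $4$, has $(p+1)$-dimensional volume at least $c^m\omega_pe^{-pL/2}$.

Rescale these slices by factors in $[\frac12,1]$, and integrate over the good points. As $\omega_m\le2\omega_p\omega_{m-p-1}$, we obtain
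\[
\mathcal V(k_p)\ge c^m\,\frac{\omega_p\omega_{m-p-1}}{\omega_m}\,e^{-pL/2}\ge e^{-pL/2-Cm}.
\]
Given $0\le k\le k_*-C'\sqrt m$, take the smallest integer $p\ge m/\ln N$ with $k_p\ge k$. If $C'$ is large, then $p\le m-2$. Finally, $pL/2\le\beta\pi^2k^2/(2L)+Cm$.
\end{proof}

It remains to pass from independent matrices to the derivatives of a potential. Below, $\beta=1$ and $m=N$, so that $k_*=\sqrt N\ln N/(2\pi)$ and $\eps=1/(\sqrt N\eta)$. Constants may depend on $d$.

\begin{proof}[Proof of Theorem~\ref{T2}]
Put $M(x)=\nabla^2f(x)/\sqrt{Nd(d-1)}$. By a net argument, with probability tending to one, $M$ and all its directional derivatives have operator norm at most $C$ on $|x|\le3$.

Fix $x$ with $\frac12\le|x|\le2$, and expand $f$ in the variables of $x^\perp$. The terms of different degrees are independent, and $M(x)$ involves only the degrees $0$, $1$ and $2$. In a suitable coupling, $M(x)$ differs from $|x|^{d-2}$ times a GOE matrix by a matrix of rank at most two. For unit $v\perp x$, the same expansion gives
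\begin{equation}\label{jets}
\partial_vM=a\,\bigl(T(v)+R(v)\bigr),\qquad
\partial_v^2M=T'(v,v)+R'(v),\qquad a^2=(d-2)|x|^{2d-6}.
\end{equation}
Here $T$ and $T'$ are centered symmetric Gaussian tensors on $x^\perp$, of orders $3$ and $4$, independent of $M(x)$; if $d=3$, then $T'=0$. The entries of $T$ with distinct indices have variance $1/N$, and all entries of $T'$ have variance $O(1/N)$. The matrices $R(v)$ and $R'(v)$ consist of the row and column in the direction $x$. They have rank at most two and bounded norm. By Euler's identity $(\partial_vM)x=(d-2)Mv$, the linear map $R$ is determined by $M(x)$.

For fixed unit $v$, the covariance of $T(v)$ on $\mathcal H$ is at most $3I$. It differs from $I$ only on the rows and columns in the directions $x$ and $v$, a space of dimension at most $2N$.

By Lemma~\ref{L1} with $\theta=0$ and $t=(Ny)^2$, a GOE matrix has $|s(\ii y)|>A$ with probability at most $2e^{-(A-C)(Ny)^2}$. A net of polynomially small mesh therefore shows that, with probability tending to one,
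\begin{equation}\label{unif}
|s_{M(x)}(\ii y)|\le C\quad\text{for all }\tfrac12\le|x|\le2\text{ and }y\ge\eta_1:=\sqrt{(\ln N)/N}.
\end{equation}

For the upper bound, condition on a value of $M(x)$ that satisfies these bounds, with $|x|=1$. By \eqref{jets} and \eqref{norms}, the spherical gradient of $U_{\eta_1}(M(x))$ is Gaussian. Its mean has norm $O(1/\eta_1)$ and its covariance is $O(1/\eta_1)$. Another fine net bounds this gradient by $C\sqrt{N\ln N/\eta_1}$ on the whole sphere. By \eqref{unsmooth} and \eqref{unif}, the index then varies by at most $C\sqrt{N\ln N}$ on any cap of radius $\sqrt{\eta_1}$.

The sphere is covered by $\exp(\frac14N\ln N+CN)$ such caps. At each center, Lemma~\ref{L2} with $\theta=\pi\sqrt N$ bounds the probability of an index at least $N/2+k+2$ by $\exp(-\pi\sqrt N\,k+\frac14N\ln N+CN)$. A union bound proves the upper estimate.

For the lower bound we repeat the ascent, with a small constant $\eta_0\le\frac1{10}$. Start at a fixed point with $|x|^{2d-4}=1-\eta_0$, which is good with probability tending to one. Use the displacement $hv/a$ in place of $hv$. Since $a^2\ge\frac12$ along the path, $x$ remains in the shell $\frac12\le|x|\le2$. Two things need a new argument: $\Gamma=T+R$ does not have independent entries, and $\partial_v^2M$ does not vanish.

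Fix an admissible pair $(x,\eta)$, and condition on a value of $M(x)$ that has bounded norm and satisfies \eqref{unif}. Let $W$ be the spectral subspace of $M(x)$ for $|\lambda|\le\sqrt\eta$. Put
\[
J=W\cap x^\perp,\qquad V_x=(W+\R x)^\perp .
\]
By \eqref{unif}, $p=\dim V_x\ge N(1-C\sqrt\eta)$. Since $V_x\perp J$, the compressions of $T(v)$ to $J$ are independent standard Gaussian matrices when $v$ runs through an orthonormal basis of $V_x$.

Let $\tilde B_0$ be the compression of $B_0$ to the matrices supported on $J$. From \eqref{unif} we have $N^{-1}\sum_{|\lambda_i|>\sqrt\eta}|r_i|^2\le C/\sqrt\eta$. Hence compressing to the matrices supported on $W$ changes $B_0$ by at most $C\eta^{-3/4}$ in Hilbert--Schmidt norm. Passing from $W$ to $J$ removes at most $N$ further dimensions, at a cost of at most $C\sqrt N\,b_0$. Thus
\begin{equation}\label{compress}
\|B_0-\tilde B_0\|_{\rm HS}\le C(\eta^{1/4}+\eps)/\eta .
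\end{equation}

Now let $B$ be any fixed symmetric operator on $\mathcal H$. We use the description of the covariance of $T(v)$, the bound $|R(v)|\le C\sqrt N$, the Hanson--Wright inequality and a net. With probability at least $0.99$, for all unit $v\in V_x$,
\begin{gather*}
|\langle T(v),BT(v)\rangle-\tr B|\le C\bigl(\sqrt N\|B\|_{\rm HS}+N\|B\|\bigr),\\
|\langle T(v),BR(v)\rangle|+|\langle R(v),BR(v)\rangle|\le CN\|B\|,\\
|B\Gamma v|\le C\bigl(\|B\|_{\rm HS}+\sqrt N\|B\|\bigr).
\end{gather*}
For $B=B_j$ these bounds give property (i) in the proof of Lemma~\ref{L3}. Applied also to $B_0-\tilde B_0$, and combined with \eqref{compress}, they show that $A_0$ is within $C(\eta^{1/4}+\eps)\sqrt N/\eta$ in norm of $T^T\tilde B_0T-(\tr\tilde B_0)I$. The proof of property (ii) applies directly to the latter matrix. Hence (i) and (ii) hold together with probability at least $1/2$, with
\[
\kappa=C(\eps^{1/5}+\eta^{1/4})+1/\ln N .
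\]
The map from the standard Gaussian coordinates of $T$ to $\Gamma$ is $\sqrt3$-Lipschitz in the Hilbert--Schmidt norm. The isoperimetric step therefore applies as before, and the conclusion of Lemma~\ref{L3} holds.

Finally, each increment $\delta F$ has the extra term $h^2\langle\nabla F,\partial_v^2M\rangle/(2a^2)$. Let $w$ be as in \eqref{norms}. The part $R'$ has rank at most two, so it contributes $O(h^2w/\eta)$. By a net argument, the quadratic form $v\mapsto\langle\nabla F,T'(v,v)\rangle$ has norm at most $C\sqrt N|\nabla F|$ with probability at least $1/2$. As a function of the Gaussian coordinates of $T'$, it is $C|\nabla F|$-Lipschitz in the Hilbert--Schmidt norm. By isoperimetry, except with probability $e^{-50N\ln N}$, at most $C\ln N$ of its eigenvalues exceed $C\sqrt N|\nabla F|$ in modulus.

We choose $v$ orthogonal to the corresponding eigenvectors, for all five observables. This is possible because $\kappa^{3/2}p\gg\ln N$. The extra term is then at most
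\[
Ch^2w\,\frac{\sqrt N}\eta\,(\sqrt\eta+\eps).
\]
All these conditional failure probabilities allow the union bound over the lattice and the values of $\eta$. Consequently \eqref{d1}, \eqref{d2} and \eqref{boot} remain valid, and
\[
\delta U\ge\frac{h^2\sqrt N}\eta\Bigl[\frac1\pi-C\Bigl(\eps^{1/5}+\eta^{1/4}+\frac1{\ln N}\Bigr)\Bigr].
\]
Summing over the steps and using \eqref{unsmooth} gives a point of index at least $N/2+k_*-C\sqrt N$.
\end{proof}

Several questions remain. Our lower bound does not cover $m<(\ln N)^8$. When $m/N^2$ is a fixed constant, the error in Theorem~\ref{T1}(a) has the same order as the excess. The whole curve joining the logarithmic onset found here to the threshold for positive definiteness is therefore still to be determined. It would also be interesting to know whether an efficient algorithm can follow that curve, and whether Theorem~\ref{T1} persists for matrices with non-Gaussian entries.

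\begin{thebibliography}{99}
\bibitem{Wales} D.J. Wales, {\it Energy Landscapes} (Cambridge University Press, 2004).
\bibitem{CGG} A. Cavagna, J.P. Garrahan and I. Giardina, Phys. Rev. B {\bf 61}, 3960 (2000).
\bibitem{AE} A. Aazami and R. Easther, JCAP {\bf 03}, 013 (2006).
\bibitem{DM} D.S. Dean and S.N. Majumdar, Phys. Rev. Lett. {\bf 97}, 160201 (2006).
\bibitem{MNSV} S.N. Majumdar, C. Nadal, A. Scardicchio and P. Vivo, Phys. Rev. Lett. {\bf 103}, 220603 (2009), arXiv:0910.0775.
\bibitem{AL} A.A. Agrachev and A. Lerario, Proc. London Math. Soc. {\bf 105}, 622 (2012).
\bibitem{LL} A. Lerario and E. Lundberg, Discrete Comput. Geom. {\bf 55}, 462 (2016).
\bibitem{BLZ} P. Bourgade, P. Lopatto and O. Zeitouni, {\it Optimal rigidity and maximum of the characteristic polynomial of Wigner matrices}, arXiv:2312.13335.
\bibitem{BF} P. Bourgade and H. Falconet, {\it Liouville quantum gravity from random matrix dynamics}, arXiv:2206.03029.
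\bibitem{ALMT} D. Amelunxen, M. Lotz, M.B. McCoy and J.A. Tropp, Inf. Inference {\bf 3}, 224 (2014).
\bibitem{Gordon} Y. Gordon, Israel J. Math. {\bf 50}, 265 (1985); Lecture Notes in Math. {\bf 1317}, 84 (1988).
\bibitem{freeze} D. Carpentier and P. Le Doussal, Phys. Rev. E {\bf 63}, 026110 (2001); Y.V. Fyodorov and J.-P. Bouchaud, J. Phys. A {\bf 41}, 372001 (2008).
\bibitem{Stojnic} M. Stojnic, {\it Lifting/lowering Hopfield models ground state energies}, arXiv:1306.3975.
\bibitem{Subag} E. Subag, Comm. Pure Appl. Math. {\bf 74}, 1021 (2021).
\bibitem{BSS} J. Batson, D.A. Spielman and N. Srivastava, SIAM J. Comput. {\bf 41}, 1704 (2012).
\bibitem{SW} P. von Soosten and S. Warzel, {\it Random characteristics for Wigner matrices}, Electron. Commun. Probab. {\bf 24} (2019).
\bibitem{Ver} R. Vershynin, {\it High-Dimensional Probability} (Cambridge University Press, 2018).
\bibitem{Mehta} M.L. Mehta, {\it Random Matrices} (Academic Press, Boston, 1991).
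\bibitem{BMP} P. Bourgade, K. Mody and M. Pain, Commun. Math. Phys. {\bf 390}, 1017 (2022).
\bibitem{Chat} S. Chatterjee, Ann. Probab. {\bf 34}, 2061 (2006).
\bibitem{Bai} Z.D. Bai, Ann. Probab. {\bf 21}, 625 (1993).
\end{thebibliography}

\end{document}
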